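\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{condition}{Condition}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\I}{\mathbf{1}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\eps}{\varepsilon}

\title{Necessary and sufficient conditions in strong uniform laws for bootstrap means and randomly weighted sums}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This article characterizes the almost sure convergence of resampled averages. For the $m$-out-of-$n$ bootstrap mean, we give necessary and sufficient conditions that are valid for every sequence of resample sizes $m_n$. When $m_n/\log n$ is nondecreasing up to a constant factor, the criterion simplifies and characterizes uniform convergence over an arbitrary class of functions. In particular, Efron's bootstrap obeys the strong uniform law exactly when the class is Glivenko--Cantelli and its envelope lies in $L\log L/\log\log L$. For negatively orthant dependent (NOD) weights, assuming moments of some order above $p$, we show that the uniform Marcinkiewicz--Zygmund law with normalization $n^{1/p}$ holds almost surely if and only if it holds in probability and the largest summand is negligible. We also identify the classes for which it holds under all NOD weights satisfying a given moment bound. These results contain the three strong uniform laws of Spencer and Miller, and they replace the dimension-dependent moment threshold in the third of those laws by the optimal threshold $2p$.
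\end{abstract}

\section{Introduction}

Resampling methods replace a sample average by a randomly weighted one. The weights are multinomial in the bootstrap \citep{efron} and its $m$-out-of-$n$ variant \citep{bickel}, and Dirichlet in the Bayesian bootstrap \citep{rubin}. To analyze an estimator computed from such weights, one typically needs the weighted average of a loss $H(\theta,X_j)$ to converge uniformly in the parameter $\theta$.

For a single function, strong laws for the bootstrap mean were proved by \citet{athreya}, \citet{csorgo}, and \citet{arenal}, among others; \citet{survey} review this literature. These results give sufficient conditions that trade moments of the data against growth of the resample size $m_n$. For weights with bounded average moments of order $\alpha$ and data with moments of order $\beta$, strong laws with normalization $n^{1/p}$, where $1/\alpha+1/\beta=1/p$, go back to \citet{cuzick} and \citet{bai} in the case of nonrandom weights. \citet{chen} treat negatively orthant dependent (NOD) random weights, and \citet{yi} allow more general dependence in the data.

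Uniform laws for the standard bootstrap and certain exchangeable weights appear in \citet{gine}, \citet{vw}, and \citet{kosorok}. The work closest to ours is that of \citet{sm}, who prove three strong uniform laws when $H$ is continuous in $\theta$ on a compact set. The first covers the $m$-out-of-$n$ bootstrap when $n^{1-\delta}\log n=o(m_n)$ and the envelope $\sup_\theta|H(\theta,X_1)|$ has a moment of order $1/(1-\delta)$, for some $\delta\in[0,1)$. The second covers NOD weights whose expected total absolute value is $O(n^{1/p})$. The third removes that restriction for $p\in(1,2)$ when $H$ is $a$-H\"older on a parameter set of covering dimension $D$, at the price of moments of order greater than
\begin{align}\label{eq:old}
\frac{(1-1/p)D/a+1}{1/p-1/2}
\end{align}
for both the weights and the data.

Here, we replace these sufficient conditions by characterizations, with no continuity or compactness assumptions. For the bootstrap, the logarithm in the condition above can be deleted when $\delta>0$, whereas for $m_n=n$ the exact requirement on the envelope is $L\log L/\log\log L$ integrability. We are not aware of an earlier characterization for arbitrary $m_n$, or of this exact condition for $m_n=n$, even for a single function. For NOD weights, we show that the complexity of the class matters only through the weak law. As a consequence, the threshold in Equation~\ref{eq:old} can be lowered to $2p$, and no further.

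Section~\ref{sec:main} states the theorems. Section~\ref{sec:examples} applies them to specific schemes and examines their sharpness, and Section~\ref{sec:proofs} contains the proofs.

\section{Main results}\label{sec:main}

Theorems~\ref{thm:boot} and \ref{thm:regular} concern multinomial weights, and Theorems~\ref{thm:nod} and \ref{thm:moments} concern NOD weights. Throughout, $X_1,X_2,\ldots$ are i.i.d.\ in a measurable space $\mathcal X$, the array of weights $(W_{nj})$ is independent of $(X_1,X_2,\ldots)$, and the following condition is in force.

\begin{condition}\label{cond:class}
The set $\Theta$ is countable, each function $H(\theta,\cdot):\mathcal X\to\mathbb R$ is measurable, the means $\mu(\theta):=\E H(\theta,X_1)$ exist and are bounded in $\theta\in\Theta$, and $\sup_\theta|H(\theta,x)|<\infty$ for each $x$.
\end{condition}

Countability serves only to make suprema measurable. For instance, if $H$ is continuous in $\theta$ on a separable metric space and has an integrable envelope, then $\mu$ is continuous and one can pass to a countable dense subset. Write $\|\cdot\|$ for the supremum norm over $\Theta$, and set
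\[
Z_j:=H(\cdot,X_j),\qquad F_j:=\|Z_j\|,\qquad q(y):=\P(F_1>y),\qquad S_n:=\sum_{j=1}^n(Z_j-\mu).
\]
We call $H$ \emph{Glivenko--Cantelli} if $\|S_n\|/n\to0$ a.s. This implies $\E F_1<\infty$ by the Borel--Cantelli lemma, and hence $\E\|S_n\|/n\to0$ by uniform integrability. We call $H$ \emph{nondegenerate} if some $H(\theta,X_1)$ is not a.s.\ constant.

\begin{condition}\label{cond:mult}
The rows $(W_{n1},\ldots,W_{nn})\sim\mathrm{Multinomial}(m_n,(1/n,\ldots,1/n))$ are independent across $n$, where $m_1,m_2,\ldots$ are arbitrary positive integers.
\end{condition}

Under Condition~\ref{cond:mult}, define
\[
\Delta_n:=\sup_{\theta\in\Theta}\bigg|\frac1{m_n}\sum_{j=1}^nW_{nj}H(\theta,X_j)-\mu(\theta)\bigg|,
\qquad B_n(u,x):=\P\big(x\,\Bin(m_n,u)\ge m_n\big)
\]
for $u\in[0,1]$ and $x\ge0$, where $\Bin(m,u)$ is a binomial random variable. The function $B_n$ is nondecreasing in both arguments. Our criterion consists of three conditions, which involve only $(m_n)$ and the law of $F_1$:
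\begin{align}
\sum_{n=1}^\infty e^{-\eps m_n}&<\infty\quad\text{for all }\eps>0,\tag{A}\label{A}\\
\sum_{j=1}^\infty\E\min\Big\{1,\ \sum_{n\ge j}B_n(1/n,F_1/\eps)\Big\}&<\infty\quad\text{for all }\eps>0,\tag{B}\label{B}\\
\limsup_{y\to\infty}\sum_{n:\,nq(y)\ge1}B_n(q(y),y/\eps)&<\infty\quad\text{for all }\eps>0.\tag{C}\label{C}
\end{align}
Each excludes one way in which convergence can fail. Condition \eqref{A} controls the fluctuations of bounded observations, \eqref{B} prevents one large observation from being drawn too often, and \eqref{C} does the same for the group of all observations above a high level.

\begin{theorem}\label{thm:boot}
Assume Conditions~\ref{cond:class} and \ref{cond:mult}.
\begin{itemize}
\item[(i)] If $H$ is Glivenko--Cantelli and \eqref{A}, \eqref{B}, \eqref{C} hold, then $\Delta_n\to0$ a.s.
\item[(ii)] If $H$ is nondegenerate and $\Delta_n\to0$ a.s., then $H$ is Glivenko--Cantelli and \eqref{A} and \eqref{B} hold. If moreover $\Theta$ is finite, then \eqref{C} holds.
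\end{itemize}
\end{theorem}

Thus, for any nonconstant integrable random variable and any sequence $(m_n)$, conditions \eqref{A}--\eqref{C} are equivalent to the strong law for the bootstrap mean. Under a mild regularity assumption on $m_n$, the criterion becomes simpler and is exact for infinite classes as well.

\begin{theorem}\label{thm:regular}
Assume Conditions~\ref{cond:class} and \ref{cond:mult}. Let $(b_n)$ be a positive nondecreasing sequence such that $m_n\ge b_n\log n$ for all $n$, and let $c_n:=b_n\log(e+n/b_n)$. Then $\Delta_n\to0$ a.s.\ if
\begin{align}\label{eq:regular}
H\text{ is Glivenko--Cantelli},\quad b_n\to\infty,\quad\text{and}\quad\sum_{n=1}^\infty\P(F_1>\eps c_n)<\infty\ \text{ for all }\eps>0.
\end{align}
If $H$ is nondegenerate and $m_n=O(b_n\log n)$, then Equation~\ref{eq:regular} is also necessary.
\end{theorem}

In both theorems, independence across rows is used only for necessity. We now turn to general weights, which may be negative and may depend on each other across rows in any way.

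\begin{definition}
Random variables $W_1,\ldots,W_n$ are \emph{NOD} if, for all real $t_1,\ldots,t_n$, both $\P(\bigcap_j\{W_j\le t_j\})\le\prod_j\P(W_j\le t_j)$ and $\P(\bigcap_j\{W_j>t_j\})\le\prod_j\P(W_j>t_j)$.
\end{definition}

Fix $p\in[1,2)$ and define
\[
\Gamma_n:=\sup_{\theta\in\Theta}\bigg|\frac1{n^{1/p}}\sum_{j=1}^n\Big(W_{nj}H(\theta,X_j)-\E(W_{nj})\mu(\theta)\Big)\bigg|.
\]

\begin{theorem}\label{thm:nod}
Assume Condition~\ref{cond:class}, and let each row $W_{n1},\ldots,W_{nn}$ be NOD. Suppose $\E F_1^s<\infty$ and $\sum_{j=1}^n\E|W_{nj}|^s=O(n)$ for some $s\in(p,2]$. If $\Gamma_n\to0$ in probability and
\begin{align}\label{eq:max}
n^{-1/p}\max_{j\le n}|W_{nj}|(1+F_j)\xrightarrow[n\to\infty]{\mathrm{a.s.}}0,
\end{align}
then $\Gamma_n\to0$ a.s. If $H$ is nondegenerate, the converse is also true.
\end{theorem}

The last theorem separates the assumptions on the weights from those on the class. Call an array \emph{$\alpha$-admissible} if its rows are NOD and $\sum_{j=1}^n\E|W_{nj}|^\alpha=O(n)$.

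\begin{theorem}\label{thm:moments}
Assume Condition~\ref{cond:class}. Let $2p<\alpha<\infty$ and $1/\alpha+1/\beta=1/p$.
\begin{itemize}
\item[(i)] We have $\Gamma_n\to0$ a.s.\ for every $\alpha$-admissible array if and only if
\begin{align}\label{eq:weak}
\E F_1^\beta<\infty\quad\text{and}\quad n^{-1/p}\|S_n\|\to0\text{ in probability}.
\end{align}
\item[(ii)] If $\E F_1^\beta<\infty$ and $H$ is Glivenko--Cantelli, then $\Gamma_n\to0$ a.s.\ for every $\alpha$-admissible array such that $\sum_{j=1}^n\E|W_{nj}|=O(n^{1/p})$.
\end{itemize}
\end{theorem}

A class that is continuous on a compact metric space and has an integrable envelope is Glivenko--Cantelli, so part (ii) contains Theorem~2 of \citet{sm}. Their other two theorems are discussed below.

\section{Examples of resampling schemes and function classes}\label{sec:examples}

Consider first the $m$-out-of-$n$ bootstrap over a nondegenerate Glivenko--Cantelli class. Theorem~\ref{thm:regular} yields the following, where $\asymp$ denotes equality up to constant factors.
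\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lll}
\hline
Resample size & Order of $c_n$ & $\Delta_n\to0$ a.s.\ if and only if\\
\hline
$m_n\asymp(\log n)^r$, $r>1$ & $(\log n)^r$ & $\E\exp(tF_1^{1/r})<\infty$ for all $t>0$\\
$m_n\asymp n^\gamma$, $0<\gamma<1$ & $n^\gamma$ & $\E F_1^{1/\gamma}<\infty$\\
$m_n\asymp n$ & $n\log\log n/\log n$ & $\E\big(F_1\log(e+F_1)/\log\log(e^e+F_1)\big)<\infty$\\
$m_n\asymp n\log n$ & $n$ & (no further condition)\\
\hline
\end{tabular}
\end{center}
Each condition remains sufficient for all larger resample sizes, however irregular. Hence the second and fourth rows strictly improve Theorem~1 of \citet{sm}, for $\delta>0$ and $\delta=0$ respectively. The third row shows that the Glivenko--Cantelli property alone does not give the strong law for Efron's bootstrap when a fresh resample is drawn for each $n$.

For irregular resample sizes, \eqref{C} cannot be dropped, even if $m_n$ is nondecreasing. Let $y_1=4$ and $y_{k+1}=2^{y_k}$. Let $F_1=y_k$ with probability $y_k^{-2}$ for each $k$, and $F_1=0$ otherwise. Take $m_n=y_k^{3/2}$ for $y_k<n\le y_{k+1}$, and $m_n=1$ for $n\le4$. Then \eqref{A} holds. Since $\E F_1^{3/2}<\infty$, almost surely $\max_{j\le n}F_j\le n^{2/3}$ for large $n$, and when $y_k<n\le y_{k+1}$ this also forces $\max_{j\le n}F_j\le y_k$. By Lemma~\ref{lem:binomial}(b) below, eventually
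\[
\sum_{j=1}^nB_n(1/n,F_j/\eps)\le n\,(en^{-1/3}/\eps)^{\eps\sqrt{y_k}}\le n^{-2},
\]
so \eqref{B} holds by Lemma~\ref{lem:sample}(a). However, for $\eps=1$ and $y=y_k/2$, the sum in \eqref{C} is at least $(2^{y_k}-y_k^2)\,y_k^{-4\sqrt{y_k}}$, which is unbounded. The strong law therefore fails for the bootstrap mean of the $F_j$.

The same example explains the restriction to finite $\Theta$ in Theorem~\ref{thm:boot}(ii). Give each observation of size $y_k$ an independent label, uniform on $\{1,\ldots,y_{k+1}^2\}$. Let $H((k,i),x)$ equal $y_k$ if $x$ has size $y_k$ and label $i$, and zero otherwise. This class has the same envelope. It is Glivenko--Cantelli, since removing finitely many functions leaves an envelope with arbitrarily small mean. Let $y_k<n\le y_{k+1}$ with $k$ large. The functions of level $k$ or higher have means at most $1/y_k$, and those of level above $k$ vanish on the sample. By the Borel--Cantelli lemma, the observations of size $y_k$ among the first $y_{k+1}$ eventually have distinct labels. The resampled means at level $k$ are then at most $\max_jW_{nj}F_j/m_n$, which tends to zero a.s.\ by the last display. There are at most $2y_k^2$ functions of lower level, all with values in $[0,\log_2y_k]$. By Hoeffding's inequality, the probability that one of their resampled means is more than $\eps$ from its sample mean is at most $4y_k^2\exp(-2\eps^2y_k^{3/2}/(\log_2y_k)^2)$, which is summable over $n$. Thus $\Delta_n\to0$ a.s.\ for this class. Consequently, no criterion based only on $(m_n)$ and the law of $F_1$ can be exact for all Glivenko--Cantelli classes and all resample sizes.

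Next, consider NOD schemes. Multinomial weights with equal probabilities and $m_n=O(n)$, Bayesian bootstrap weights scaled to have mean one, inclusion indicators for simple random sampling without replacement, and jointly Gaussian weights with nonpositive correlations and bounded means and variances are all NOD \citep{joag}. They are $\alpha$-admissible for every $\alpha$, so in Theorem~\ref{thm:moments} any envelope moment of order greater than $p$ is enough.

To verify Equation~\ref{eq:weak}, suppose $\Theta$ is a metric space with covering numbers $N(r)$, and $|H(\theta,x)-H(\theta',x)|\le L(x)d(\theta,\theta')^a$ for some $a\in(0,1]$. Assume that $\int_0^1\sqrt{\log N(r^{1/a})}\,dr<\infty$ and $\E(F_1+L(X_1))^\beta<\infty$. Symmetrization and Dudley's entropy bound \citep[Lemma~2.3.1 and Corollary~2.2.8]{vw} give, with $s=\min\{\beta,2\}>p$,
\[
\E\|S_n\|\le C\,\E\Big(\sum_{j=1}^n(F_j+L(X_j))^2\Big)^{1/2}\le C\big(n\,\E(F_1+L(X_1))^s\big)^{1/s}=o(n^{1/p}).
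\]
Theorem~3 of \citet{sm} assumes that $N(r)=O(r^{-D})$ and that the H\"older bound holds with a constant $M$ whenever $d(\theta,\theta')<\delta$. There we may take $L(X_1)=M+2F_1/\delta^a$, and reduce to $a\le1$ because $\Theta$ is bounded. A finite $\delta$-net shows that $F_1\le\max_i|H(\theta_i,X_1)|+M\delta^a$. Since $\beta<2p<\alpha$, their conclusion therefore holds with moments of any order greater than $2p$. For example, if $p=3/2$, $a=1$, and $D=30$, the threshold falls from $66$ to $3$.

The threshold $2p$ is optimal. Take $H\equiv1$, let $W_{nn}=n^{1/p}$ with probability $1/n$ and $W_{nn}=0$ otherwise, independently over $n$, and set the other weights to zero. This array is $2p$-admissible, but almost surely $\Gamma_n=1-1/n$ infinitely often.

\section{Proofs}\label{sec:proofs}

We write $\P^*$ and $\E^*$ for conditional probability and expectation given the data. In the multinomial case, $Z_1^*,\ldots,Z_{m_n}^*$ denote the i.i.d.\ uniform draws from $Z_1,\ldots,Z_n$ that make up the $n$th resample, and $F_i^*:=\|Z_i^*\|$. Define
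\[
q_n(y):=\frac1n\#\{j\le n:F_j>y\},\qquad
T_n(\eps):=\sum_{j=1}^nB_n(1/n,F_j/\eps)=\sum_{j=1}^n\P^*(W_{nj}F_j\ge\eps m_n).
\]
A number is \emph{dyadic} if it belongs to $\{1,2,4,\ldots\}$. The proof of Theorem~\ref{thm:boot} rests on three lemmas, the first of which collects bounds on binomial tails.

\begin{lemma}\label{lem:binomial}
Let $u,v\in[0,1]$ and $x>0$, and let $k,m,K$ be positive integers.
\begin{itemize}
\item[(a)] $\P(\Bin(m,u)\ge k)\le(emu/k)^k$. If $k\le m$, then $\P(\Bin(m,u)\ge k)\ge(\frac14\min\{1,mu/k\})^k$.
\item[(b)] If $exu\le1$, then $B_n(u,x)\le(exu)^{m_n/x}$.
\item[(c)] If $1\le x\le m_n/16$, $xv\le e^{-4}$, and $xu\le\sqrt{xv}$, then $B_n(u,x)\le xv\,B_n(v,16x)$.
\item[(d)] $B_n(u,x)\le KB_n(u/K,Kx)$.
\end{itemize}
\end{lemma}

\begin{proof}
The upper bound in (a) follows from $\binom mk\le(em/k)^k$. For the lower bound, form $k$ disjoint groups of at least $m/(2k)$ trials. Each contains a success with probability at least $1-e^{-mu/(2k)}\ge\frac14\min\{1,mu/k\}$. Part (b) follows from (a) with $k=\lceil m_n/x\rceil$.

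In (c), we have $exu\le(xv)^{1/4}$, so (b) gives $B_n(u,x)\le(xv)^{m_n/(4x)}$. The lower bound in (a), with $k=\lceil m_n/(16x)\rceil\le m_n/(8x)$, gives $B_n(v,16x)\ge(xv)^{m_n/(8x)}$. Since $m_n/(8x)\ge1$, part (c) follows. For (d), assign to each success one of $K$ colors uniformly at random. Some color receives at least a fraction $1/K$ of the successes, and a union bound applies.
\end{proof}

The next lemma bounds the tail of a sum by the contribution of its worst single level. It is similar in spirit to the moment estimates of \citet{latala}.

\begin{lemma}\label{lem:level}
Let $\xi_1,\ldots,\xi_m$ be i.i.d.\ with values in $\{0\}\cup(1,\infty)$ and $\E\xi_1\le1$. Let $u(z):=\P(\xi_1>z)$ and $\pi:=\sup_{1\le z\le m}\P(z\,\Bin(m,u(z))\ge m)$. Then $\P(\sum_{i=1}^m\xi_i\ge10m)\le2\pi$.
\end{lemma}

\begin{proof}
If $\pi=0$ then $\xi_1=0$ a.s., so we may assume $0<\pi<1$ and write $\pi=e^{-4tm}$ with $t>0$. By Markov's inequality, $zu(z)\le1$. For $z=m/k$ with $k\in\{1,\ldots,m\}$, Lemma~\ref{lem:binomial}(a) therefore gives $(zu(z)/4)^{m/z}\le\pi$, that is, $zu(z)\le4e^{-4tz}$. Every interval $[z/2,z]$ with $1\le z\le m$ contains a point of this form, and $u(z)=u(1)$ for $0<z<1$. Hence $zu(z)\le8e^{-2tz}$ for all $z\in(0,m]$. Splitting the integral at $1/t$,
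\[
\E e^{t\min\{\xi_1,m\}}-1=t\int_0^me^{tz}u(z)\,dz\le t\Big(e\,\E\xi_1+8\int_{1/t}^\infty e^{-tz}\frac{dz}z\Big)\le t(e+8/e)\le6t.
\]
Thus $\P(\sum_i\min\{\xi_i,m\}\ge10m)\le e^{6tm-10tm}=\pi$. Finally, taking $z=m$ in the definition of $\pi$ shows that $\P(\max_i\xi_i>m)\le\pi$.
\end{proof}

\begin{lemma}\label{lem:sample}
Assume Conditions~\ref{cond:class} and \ref{cond:mult}.
\begin{itemize}
\item[(a)] Under \eqref{A}, condition \eqref{B} holds if and only if $\sum_nT_n(\eps)<\infty$ a.s.\ for every $\eps>0$.
\item[(b)] Suppose $\E F_1<\infty$ and fix $\lambda\ge1$. Almost surely, for all sufficiently large dyadic $y$ and all $n\ge1$, either $nq_n(y)\le1$ or $\lambda yq_n(y)\le\sqrt{\lambda yq(y)}$.
\item[(c)] If $H$ is Glivenko--Cantelli and $m_n\to\infty$, then $\E^*\Delta_n\to0$ a.s.
\end{itemize}
\end{lemma}

\begin{proof}
(a) The variables $\sum_{n\ge j}B_n(1/n,F_j/\eps)$, $j\ge1$, are independent and nonnegative, and their sum is $\sum_nT_n(\eps)$. Each is finite by \eqref{A}, because $B_n(1/n,x)\le e^{-m_n/x}$ for $n\ge e^2x$. The claim follows from the three-series theorem.

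(b) Put $x=\lambda y$ and $\rho=xq(y)$; we may assume $\rho>0$. If the assertion fails at $y$ and $n$, then $r:=nq_n(y)\ge2$ and $n<xr/\sqrt\rho$. So for some $r\ge2$, at least $r$ of the first $\lfloor xr/\sqrt\rho\rfloor$ variables $F_j$ exceed $y$. By Lemma~\ref{lem:binomial}(a), this has probability at most $\sum_{r\ge2}(e\sqrt\rho)^r\le2e^2\rho$ when $y$ is large. Since $\sum_{y\text{ dyadic}}yq(y)\le2\E F_1$, the Borel--Cantelli lemma applies.

(c) Fix $k$. If $m_n\ge k$, the resampled mean is the average of the means of its subsamples of size $k$, so
\[
\E^*\Delta_n\le\frac1{n^k}\sum_{j_1,\ldots,j_k=1}^n\Big\|\frac1k\sum_{i=1}^kZ_{j_i}-\mu\Big\|.
\]
Tuples with a repeated index contribute at most $(k^2/n)(\|\mu\|+n^{-1}\sum_{j\le n}F_j)$, which tends to zero a.s. The remaining contribution tends to $\E\|S_k\|/k$ a.s., since a $U$-statistic with integrable kernel converges a.s.\ to its mean \citep[Section~5.4]{serfling}. Now let $k\to\infty$.
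\end{proof}

\begin{proof}[{\bf Proof of Theorem~\ref{thm:boot}(i)}]
Fix $\eps\in(0,1)$ and condition on the data, discarding a null set. We may assume that $\sum_nT_n(\eps/32)<\infty$, $\E^*\Delta_n\to0$, and $\max_{j\le n}F_j/n\to0$. Choose a dyadic $M$, depending on the data, so large that $\E^*(F_1^*\I\{F_1^*>M\})\le\eps$ for large $n$ and the following hold for every dyadic $y\ge M$, with $x:=2y/\eps$:
\begin{itemize}
\item the alternative in Lemma~\ref{lem:sample}(b), with $\lambda=2/\eps$;
\item $xq(y)\le e^{-4}$, and $x/n\le e^{-4}$ for every $n$ such that $q_n(y)>0$;
\item $\sum_{n:\,nq(y)\ge1}B_n(q(y),16x)\le C$, for a constant $C$ supplied by \eqref{C}.
\end{itemize}

For large $n$, apply Lemma~\ref{lem:level} under $\P^*$ to $\xi_i=F_i^*\I\{F_i^*>M\}/\eps$. Given $z\ge1$, let $y$ be the largest dyadic number not exceeding $\max\{\eps z,M\}$. Then $y\ge M$, $u(z)\le q_n(y)$, and $z\le2y/\eps$. Therefore
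\begin{align}\label{eq:tail}
\P^*\Big(\frac1{m_n}\sum_{i=1}^{m_n}F_i^*\I\{F_i^*>M\}\ge10\eps\Big)\le2\pi_n,\qquad
\pi_n:=\sup_{y\ge M\text{ dyadic}}B_n(q_n(y),2y/\eps).
\end{align}
To bound $\pi_n$, fix a dyadic $y\ge M$ with $q_n(y)>0$. If $x>m_n/16$, then $y>\eps m_n/32$, and so
\[
B_n(q_n(y),x)\le\P^*(\max_iF_i^*>y)\le T_n(\eps/32).
\]
If $x\le m_n/16$, put $v=\max\{1/n,q(y)\}$. By the choice of $M$, we have $xv\le e^{-4}$ and $xq_n(y)\le\sqrt{xv}$. Lemma~\ref{lem:binomial}(c) then gives $B_n(q_n(y),x)\le xvB_n(v,32y/\eps)$. When $v=1/n$, this is again at most $T_n(\eps/32)$, because $F_j>y$ for some $j\le n$. Otherwise $v=q(y)$ and $nq(y)\ge1$. Combining the cases,
\begin{align*}
\sum_n\pi_n&\le\sum_nT_n(\eps/32)+\sum_{y\ge M\text{ dyadic}}\frac{2yq(y)}\eps\sum_{n:\,nq(y)\ge1}B_n(q(y),32y/\eps)\\
&\le\sum_nT_n(\eps/32)+\frac{4C\,\E F_1}\eps<\infty.
\end{align*}

It remains to control $G_n:=\|m_n^{-1}\sum_iZ_i^*\I\{F_i^*\le M\}-\mu\|$. For large $n$, we have $\E^*G_n\le\E^*\Delta_n+\eps\le2\eps$. Changing one draw changes $G_n$ by at most $2M/m_n$, so the bounded differences inequality \citep{mcdiarmid} gives $\P^*(G_n>3\eps)\le\exp(-m_n\eps^2/(2M^2))$. This is summable by \eqref{A}. Together with Equation~\ref{eq:tail}, it yields $\sum_n\P^*(\Delta_n>13\eps)<\infty$. Hence $\limsup_n\Delta_n\le13\eps$ a.s., and we let $\eps\to0$ along a sequence.
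\end{proof}

\begin{proof}[{\bf Proof of Theorem~\ref{thm:boot}(ii)}]
The $\Delta_n$ are independent given the data. By the second Borel--Cantelli lemma, almost surely
\begin{align}\label{eq:complete}
\sum_n\P^*(\Delta_n\ge\eps)<\infty\quad\text{for all }\eps>0.
\end{align}

\emph{Step 1: condition \eqref{A}.}
By nondegeneracy, there are $\theta$, $a<a'$, and $\kappa\in(0,1)$ such that $\{H(\theta,X_1)\le a\}$ and $\{H(\theta,X_1)\ge a'\}$ both have probability greater than $\kappa$. Their empirical frequencies eventually exceed $\kappa$ as well. Let $\delta\in(0,1)$ and $k=\lceil\delta m_n\rceil$, and condition on the last $m_n-k$ draws. Consider the event that $Z_i^*(\theta)\le a$ for all $i\le k$, and the event that $Z_i^*(\theta)\ge a'$ for all $i\le k$. The possible resampled means at $\theta$ on these two events are separated by at least $\delta(a'-a)$, so one of the events forces $\Delta_n\ge\delta(a'-a)/2$. Thus $\P^*(\Delta_n\ge\delta(a'-a)/2)\ge\kappa^{\delta m_n+1}$ for large $n$. Since $\delta$ is arbitrary, Equation~\ref{eq:complete} gives \eqref{A}. In particular, $m_n\to\infty$.

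\emph{Step 2: the Glivenko--Cantelli property.}
The $n$ cyclic shifts of $(W_{n1},\ldots,W_{nn})$ have the same law, and their average is $(m_n/n,\ldots,m_n/n)$. By convexity, at least one shift produces a deviation of at least $\|S_n\|/n$. Hence $\P^*(\Delta_n\ge\|S_n\|/n)\ge1/n$, and so
\begin{align}\label{eq:harmonic}
\sum_n\frac1n\I\{\|S_n\|>\eps n\}<\infty\quad\text{a.s., for all }\eps>0.
\end{align}
Suppose $\E F_1=\infty$. Let $(Z_j')$ be an independent copy of $(Z_j)$, and put $Q_j=Z_j-Z_j'$ and $U_n=\sum_{j\le n}Q_j$. Then $\sum_nn^{-1}\I\{\|U_n\|>n\}<\infty$ a.s. Also $\E\|Q_1\|=\infty$, so $\limsup_j\|Q_j\|/j=\infty$ a.s. Using only the norms $\|Q_j\|$, we can thus select indices with $j_{i+1}>2j_i$ and $\|Q_{j_i}\|>2j_i+\sum_{l<i}\|Q_{j_l}\|$. Reversing the signs of the selected terms preserves the law of $(Q_j)$, because the $Q_j$ are independent and symmetric and the selection is unaffected by sign changes. The resulting partial sums $\widetilde U_n$ therefore also satisfy $\sum_nn^{-1}\I\{\|\widetilde U_n\|>n\}<\infty$ a.s. But $\|U_n-\widetilde U_n\|>2n$ for $j_i\le n\le2j_i$, so each of these blocks contributes at least $1/2$ to the sum of the two series. This contradiction shows that $\E F_1<\infty$. Now $\|S_n\|/n$ is a nonnegative reverse submartingale, so it converges a.s., and the limit is zero by Equation~\ref{eq:harmonic}.

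\emph{Step 3: large draws are not cancelled by the others.}
Given $\eta>0$, choose $M_\eta\ge1$ with $\E(F_1\I\{F_1>M_\eta/2\})<\eta/32$. There is an a.s.\ finite random index $n_\eta$ such that, for $n\ge n_\eta$,
\[
\P^*(\Delta_n>\eta/8)\le1/4\quad\text{and}\quad\E^*(F_1^*\I\{F_1^*>M_\eta/2\})\le\eta/32.
\]
We claim that for all $n\ge n_\eta$, $y\ge M_\eta$, $\theta\in\Theta$, and $\sigma\in\{-1,1\}$,
\begin{align}\label{eq:harris}
B_n(u,y/\eta)\le2\P^*(\Delta_n\ge\eta/4),\quad\text{where }u=\frac1n\#\{j\le n:\sigma H(\theta,X_j)>y\}.
\end{align}
Put $\zeta_i=\sigma Z_i^*(\theta)$ and consider the events
\[
E_1=\big\{y\,\#\{i:\zeta_i>y\}\ge\eta m_n\big\},\qquad
E_2=\Big\{\frac1{m_n}\sum_i\min\{\zeta_i,y/2\}\ge\sigma\mu(\theta)-\eta/4\Big\}.
\]
Since $\min\{\zeta_i,y/2\}\ge\zeta_i-F_i^*\I\{F_i^*>M_\eta/2\}$, Markov's inequality gives $\P^*(E_2)\ge1/2$. Both events are increasing in the independent variables $\zeta_i$, so they are positively correlated by the inequality of \citet{harris}. Hence $\P^*(E_1\cap E_2)\ge B_n(u,y/\eta)/2$. Moreover, $\zeta_i\ge\min\{\zeta_i,y/2\}+(y/2)\I\{\zeta_i>y\}$, so $m_n^{-1}\sum_i\zeta_i\ge\sigma\mu(\theta)+\eta/4$ on $E_1\cap E_2$. This proves Equation~\ref{eq:harris}.

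\emph{Step 4: condition \eqref{B}.}
Fix $\eps\in(0,1)$ and let $\eta=\eps/32$. By Lemma~\ref{lem:sample}(a), it suffices to show that $\sum_nT_n(\eps)<\infty$ a.s. We take $n$ large and divide the terms of $T_n(\eps)$ into three groups.

Those with $F_j\le2M_\eta$ contribute at most $nB_n(1/n,2M_\eta/\eps)\le n^{-2}$, by Lemma~\ref{lem:binomial}(b) and the fact that $m_n\to\infty$.

Suppose next that $2M_\eta<F_j\le\eps m_n/16$. Since $\max_{j\le n}F_j/n\to0$, Lemma~\ref{lem:binomial}(c) applies with $u=v=1/n$. We then use Equation~\ref{eq:harris} with $y=F_j/2$, choosing $\theta$ and $\sigma$ such that $\sigma H(\theta,X_j)>y$. This gives
\[
B_n(1/n,F_j/\eps)\le\frac{F_j}{\eps n}B_n(1/n,16F_j/\eps)\le\frac{2F_j}{\eps n}\P^*(\Delta_n\ge\eta/4).
\]
As $n^{-1}\sum_{j\le n}F_j$ is bounded, this group is summable over $n$ by Equation~\ref{eq:complete}.

The remaining terms have $F_j>2\eta m_n$, and contribute at most $r_n:=m_nq_n(2\eta m_n)$. Let $(Z_i^{**})$ be a second, conditionally independent resample. Eventually $q_n(\eta m_n)\le1/2$, so $\P^*(\|Z_i^*-Z_i^{**}\|>\eta m_n)\ge q_n(2\eta m_n)/2$. L\'evy's inequality for the largest of independent symmetric summands \citep[Proposition~2.3]{lt} gives
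\[
1-e^{-r_n/2}\le\P^*\big(\max_i\|Z_i^*-Z_i^{**}\|>\eta m_n\big)\le2\P^*\Big(\Big\|\sum_i(Z_i^*-Z_i^{**})\Big\|>\eta m_n\Big).
\]
The right side is at most $4\P^*(\Delta_n>\eta/2)$, so $\sum_nr_n<\infty$.

\emph{Step 5: condition \eqref{C} for finite $\Theta$.}
For $y$ with $q=q(y)>0$, let $A_y$ be the event that $q_n(y)\ge q/4$ for all $n\ge1/q$. We first show that $\P(A_y)\ge1/4$. The waiting times $\tau_1,\tau_2,\ldots$ for successive indices with $F_j>y$ are i.i.d.\ geometric with mean $1/q$. We have $\tau_1\le\lceil1/q\rceil$ with probability at least $1-1/e$. Independently, by Doob's maximal inequality for the reverse martingale of averages, with probability at least $1/2$ we have $\tau_2+\cdots+\tau_{r+1}\le2r/q$ for all $r\ge1$. If both events occur and $n\ge1/q$, then $r:=nq_n(y)\ge1$ and $n<\tau_1+\cdots+\tau_{r+1}\le4r/q$. Thus $A_y$ occurs.

Let $K=8|\Theta|$ and $\eta=\eps/K$. On $A_y$, for each $n\ge1/q$ there is a pair $(\theta,\sigma)$ for which the frequency $u$ in Equation~\ref{eq:harris} is at least $q/K$. If also $y\ge M_\eta$ and $n\ge n_\eta$, then Lemma~\ref{lem:binomial}(d) gives
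\[
B_n(q,y/\eps)\le KB_n(q/K,y/\eta)\le2K\,\P^*(\Delta_n\ge\eta/4).
\]
Choose a constant $C$ such that, with probability greater than $3/4$, both $n_\eta\le C$ and $\sum_n\P^*(\Delta_n\ge\eta/4)\le C$. This event intersects every $A_y$. The sum in \eqref{C} is nonrandom, so it is at most $2KC$ whenever $y\ge M_\eta$ and $0<q(y)\le1/C$. It is empty when $q(y)=0$. This proves \eqref{C}.
\end{proof}

\begin{proof}[{\bf Proof of Theorem~\ref{thm:regular}}]
Write $\ell_n=\log(e+n/b_n)\ge1$, so that $c_n=b_n\ell_n$. The sequence $(c_n)$ is nondecreasing, since $b\log(e+n/b)$ increases in both $b$ and $n$.

Assume Equation~\ref{eq:regular}. Then \eqref{A} holds because $m_n/\log n\to\infty$. Put $d_j=\min\{j,c_j\}/12$. As $\E F_1<\infty$, we have $\sum_jq(\eps d_j)<\infty$ for every $\eps>0$. Moreover,
\[
\frac j{ed_j}=\frac{12}e\max\Big\{1,\frac j{b_j\ell_j}\Big\}\ge\frac{12}{e(e+1)}\cdot\frac{e+j/b_j}{\ell_j}\ge\frac{e^{\ell_j}}{\ell_j}\ge e^{\ell_j/2},
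\]
and $m_n/d_j\ge12(\log n)/\ell_j$ for $n\ge j$. By Lemma~\ref{lem:binomial}(b),
\begin{align}\label{eq:six}
B_n(1/j,d_j)\le n^{-6}\quad\text{for all }n\ge j.
\end{align}
The $j$th term in \eqref{B} is thus at most $q(\eps d_j)+\sum_{n\ge j}n^{-6}$, so \eqref{B} holds. For \eqref{C}, we may assume that $q$ never vanishes. Let $j=\lfloor1/q(y)\rfloor$. The sequence $q(\eps d_j)$ is monotone and summable, hence $o(1/j)$. For large $y$ it follows that $q(\eps d_j)<1/(j+1)<q(y)\le1/j$, and so $y<\eps d_j$. By Equation~\ref{eq:six}, the sum in \eqref{C} is at most $\sum_nn^{-6}$. Theorem~\ref{thm:boot}(i) now gives $\Delta_n\to0$ a.s.

Conversely, suppose that $H$ is nondegenerate, $\Delta_n\to0$ a.s., and $m_n\le Cb_n\log n$ for $n\ge2$, where $C\ge1$. Theorem~\ref{thm:boot}(ii) gives the Glivenko--Cantelli property, \eqref{A}, and \eqref{B}. If $(b_n)$ were bounded, \eqref{A} would fail, so $b_n\to\infty$. We claim that $B_n(1/n,6Cc_n)\ge1/n$ for large $n$. Let $k=\lceil m_n/(6Cc_n)\rceil\le m_n$. The claim is clear if $k=1$. Otherwise $k\le m_n/(3Cc_n)\le(\log n)/(3\ell_n)$ and $m_n/(nk)\ge b_n/n\ge e^{-\ell_n}$, so Lemma~\ref{lem:binomial}(a) gives
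\[
B_n(1/n,6Cc_n)\ge(e^{-\ell_n}/4)^k\ge e^{-3k\ell_n}\ge1/n.
\]
For large $j$, on the event $\{F_1>6C\eps c_{2j}\}$, the inner sum in \eqref{B} is therefore at least $\sum_{n=j}^{2j}1/n\ge1/2$. Hence $\sum_jq(6C\eps c_{2j})<\infty$ for every $\eps>0$. Since $(c_n)$ is nondecreasing, Equation~\ref{eq:regular} follows.
\end{proof}

The proof of Theorem~\ref{thm:nod} borrows two classical ideas. One is to truncate slightly below the normalization and count the large summands \citep{erdos}. The other is to pass from a weak law to a strong law by concentration of the norm, as done for independent summands by \citet{kuelbs} and \citet{acosta}; see \citet{kucz} for arrays. To accommodate NOD weights, we compare their ordered magnitudes with those of a single nonrandom vector. The following standard bounds are all that we use about NOD variables.

\begin{lemma}\label{lem:nod}
Let $W_1,\ldots,W_n$ be NOD, and let $g_1,\ldots,g_n\ge0$ be all nondecreasing or all nonincreasing. Then $\E\prod_jg_j(W_j)\le\prod_j\E g_j(W_j)$. If also $g_j\le1$ and $V=\sum_jg_j(W_j)$, then each of the following holds with probability at least $1-2n^{-4}$:
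\begin{align}
\tfrac12\E V-4\log n\le V\le2\E V+4\log n,\label{eq:ch1}\\
|V-\E V|\le\textstyle\sum_j\E\big(g_j(W_j)^2\big)+4\log n.\label{eq:ch2}
\end{align}
\end{lemma}

\begin{proof}
The product inequality follows from the definition on writing $g_j(W_j)=\int_0^\infty\I\{g_j(W_j)>t\}\,dt$. Apply it to the functions $e^{\pm g_j}$ and use Markov's inequality. For $z\in[0,1]$, the bounds $e^z\le1+2z$ and $e^{-z}\le1-z/2$ give Equation~\ref{eq:ch1}, and $e^{\pm z}\le1\pm z+z^2$ gives Equation~\ref{eq:ch2}.
\end{proof}

For the rest of the section, let $a_n=n^{1/p}$, $W_n=(W_{n1},\ldots,W_{nn})$, $\bar Z_j=Z_j-\mu$, and $Y_j=1+\|\bar Z_j\|$. Replacing $1+F_j$ by $Y_j$ in Equation~\ref{eq:max} gives an equivalent condition. For a finitely supported real sequence $w$, define
\[
\Phi(w):=\E\Big\|\sum_jw_j\bar Z_j\Big\|,\qquad\Psi(w):=\E\Big\|\sum_j\sigma_jw_j\bar Z_j\Big\|,\qquad N_w(t):=\#\{j:|w_j|>t\},
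\]
where the $\sigma_j$ are i.i.d.\ uniform signs, independent of everything else. Symmetrization gives $\Phi/2\le\Psi\le2\Phi$ \citep[Lemma~6.3]{lt}. The seminorm $\Psi$ is invariant under permutations and sign changes, and is therefore nondecreasing in each $|w_j|$. Also $\Psi(w)\le\E(Y_1)\sum_j|w_j|$.

\begin{proof}[{\bf Proof of Theorem~\ref{thm:nod}}]
In Steps 1--3 we assume Equation~\ref{eq:max}. Fix $r\in(p,s)$ and put $t_n=n^{1/r}$ and $\kappa=s/r-1>0$. Then $t_n\log n=o(a_n)$ and $nt_n^{-s}=n^{-\kappa}$.

\emph{Step 1: truncation.}
Let $W_{nj}^\pm$ denote positive and negative parts. The probabilities of the events $\{W_{nj}^+Y_j>t_n\}$, $j\le n$, sum to $O(n^{-\kappa})$ by Markov's inequality. Any intersection of these events has probability at most the product of their probabilities: apply Lemma~\ref{lem:nod} given the data, and then use the independence of the $Y_j$. Hence the probability that at least $K$ of them occur is $O(n^{-K\kappa})$, which is summable for a fixed $K>1/\kappa$. The same holds for $W_{nj}^-$. So almost surely, for large $n$, at most $2K$ indices satisfy $|W_{nj}|Y_j>t_n$. By Equation~\ref{eq:max} and since $Y_j\ge1$,
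\begin{align}\label{eq:large}
\sum_j|W_{nj}|\I\{|W_{nj}|>t_n\}\le\sum_j|W_{nj}|Y_j\I\{|W_{nj}|Y_j>t_n\}=o(a_n)\quad\text{a.s.}
\end{align}
Next, $V_n:=\sum_j\min\{|W_{nj}|/t_n,1\}^s$ has mean $O(n^{-\kappa})$. Applying Equation~\ref{eq:ch1} to the positive and negative parts separately gives $V_n=O(\log n)$ a.s. Likewise, since $s\le2$, Equation~\ref{eq:ch2} shows that $\sum_j\min\{W_{nj}^\pm,t_n\}$ is a.s.\ within $O(t_n\log n)$ of its mean. The excess $\sum_j(W_{nj}^\pm-t_n)^+$ is a.s.\ $o(a_n)$ by Equation~\ref{eq:large}, and its mean is $O(nt_n^{1-s})=o(a_n)$. Thus
\begin{align}\label{eq:scalar}
\sum_j(W_{nj}-\E W_{nj})=o(a_n)\quad\text{a.s.}
\end{align}

\emph{Step 2: concentration given the weights.}
Write $\E_X$ for expectation given the weights. Conditionally, the vectors $U_j:=W_{nj}\bar Z_j\I\{|W_{nj}|Y_j\le t_n\}$ are independent, have norm at most $t_n$, and vanish when $|W_{nj}|>t_n$. Hence $\sum_j\E_X\|U_j\|^2\le t_n^2V_n\E Y_1^s$. By Yurinskii's lemma \citep[Lemma~6.16]{lt}, the variable $L_n:=\|\sum_jU_j\|-\E_X\|\sum_jU_j\|$ is a sum of martingale differences that are bounded by $2t_n$ and have conditional variances at most $\E_X\|U_j\|^2$. Using $e^z\le1+z+z^2$ for $|z|\le1$, we obtain
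\[
\E_X\exp\big(\pm L_n/(2t_n)\big)\le\exp(V_n\E Y_1^s/4).
\]
Markov's inequality and the Borel--Cantelli lemma give $L_n=O(t_n\log n)$ a.s. Furthermore,
\begin{align*}
\Big|\E_X\Big\|\sum_jU_j\Big\|-\Phi(W_n)\Big|&\le\sum_j\E_X\big(|W_{nj}|Y_j\I\{|W_{nj}|Y_j>t_n\}\big)\\
&\le t_nV_n\E Y_1^s+\E(Y_1)\sum_j|W_{nj}|\I\{|W_{nj}|>t_n\}=o(a_n)\quad\text{a.s.}
\end{align*}
Since $a_n\Gamma_n=\|\sum_jW_{nj}\bar Z_j+\mu\sum_j(W_{nj}-\E W_{nj})\|$, these estimates and Equations~\ref{eq:large} and \ref{eq:scalar} yield
\begin{align}\label{eq:reduction}
\Gamma_n-\Phi(W_n)/a_n\xrightarrow[n\to\infty]{\mathrm{a.s.}}0.
\end{align}

\emph{Step 3: comparison with a nonrandom weight vector.}
Now assume also that $\Gamma_n\to0$ in probability, so that $\Psi(W_n)/a_n\to0$ in probability. Let $\lambda_n(t)=\E N_{W_n}(t)$, and let $\mathcal G_n$ be the set of $w\in\mathbb R^n$ such that
\[
\tfrac12\lambda_n(t)-8\log n\le N_w(t)\le2\lambda_n(t)+8\log n\quad\text{for all }t\in\{0,1/n,2/n,\ldots,n\}.
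\]
Equation~\ref{eq:ch1}, applied to the indicators of $W_{nj}>t$ and of $W_{nj}<-t$, gives $\P(W_n\notin\mathcal G_n)=O(n^{-2})$. So almost surely $W_n\in\mathcal G_n$ for large $n$. Also $\max_j|W_{nj}|\le n$ eventually, by Equation~\ref{eq:max}. For large $n$, we can therefore choose nonrandom vectors $v_n\in\mathcal G_n\cap[-n,n]^n$ with $\Psi(v_n)=o(a_n)$.

If $W_n\in\mathcal G_n$, then $N_{W_n}(t)\le4N_{v_n}(t)+h$ at every grid point $t$, where $h=\lceil40\log n\rceil$. Let $W_{(1)}\ge W_{(2)}\ge\cdots$ and $v_{(1)}\ge v_{(2)}\ge\cdots$ be the ordered absolute values of the entries of $W_n$ and $v_n$, padded with zeros. At the smallest grid point $t\ge v_{(i)}$ we have $N_{v_n}(t)\le i-1$, and hence $W_{(h+4i-3)}\le t\le v_{(i)}+1/n$. So the sequence $((W_{(h+l)}-1/n)^+)_{l\ge1}$ splits into four subsequences, each dominated termwise by $(v_{(i)})$. It follows that
\[
\Psi(W_n)\le4\Psi(v_n)+\E(Y_1)\Big(1+\sum_{i\le h}W_{(i)}\Big).
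\]
By Equation~\ref{eq:large}, $\sum_{i\le h}W_{(i)}\le ht_n+o(a_n)=o(a_n)$ a.s. Thus $\Psi(W_n)=o(a_n)$ a.s., and Equation~\ref{eq:reduction} gives $\Gamma_n\to0$ a.s.

\emph{Step 4: the converse.}
Suppose $H$ is nondegenerate and $\Gamma_n\to0$ a.s. Only Equation~\ref{eq:max} needs proof. There is $c>0$ such that $\P(\|z-Z_1\|\ge c(1+\|z\|))\ge c$ for every bounded function $z$ on $\Theta$. Indeed, this follows from the triangle inequality when $\|z\|$ exceeds a large constant, and from nondegeneracy otherwise. Let $(Z_j')$ be an independent copy of $(Z_j)$. By subtraction and symmetry,
\[
\Gamma_n':=a_n^{-1}\Big\|\sum_j\sigma_jW_{nj}(Z_j-Z_j')\Big\|\to0\quad\text{a.s.}
\]
Condition on the weights and on $(X_j)$. For almost every realization, $\Gamma_n'\to0$ in conditional probability. Let $j$ maximize $|W_{nj}|(1+F_j)$. With all other variables fixed, at least one of the two values of $\sigma_j$ makes $a_n\Gamma_n'\ge|W_{nj}|\,\|Z_j-Z_j'\|$. Hence $\Gamma_n'\ge c\,a_n^{-1}|W_{nj}|(1+F_j)$ with conditional probability at least $c/2$, and Equation~\ref{eq:max} follows.
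\end{proof}

\begin{proof}[{\bf Proof of Theorem~\ref{thm:moments}}]
For necessity in (i), unit weights give the second part of Equation~\ref{eq:weak}. The nonrandom array $W_{nj}=n^{1/\alpha}\I\{j=n\}$ is also $\alpha$-admissible, and gives $\|\bar Z_n\|/n^{1/\beta}\to0$ a.s. Hence $\E F_1^\beta<\infty$.

For the remaining assertions, suppose $\E F_1^\beta<\infty$ and let the array be $\alpha$-admissible. Since $p<\beta<2p<\alpha$, the moment assumptions of Theorem~\ref{thm:nod} hold with $s=\min\{\beta,2\}$. Almost surely, $\max_{j\le n}Y_j^\beta\le n$ for large $n$. By Markov's inequality and the identity $1-\alpha/p=-\alpha/\beta$,
\[
\sum_n\sum_{j\le n}\P\big(|W_{nj}|Y_j>\eps a_n,\ Y_j^\beta\le n\big)\le C\,\E\Big(Y_1^\alpha\sum_{n\ge Y_1^\beta}n^{-\alpha/\beta}\Big)\le C'\E Y_1^\beta<\infty.
\]
Thus Equation~\ref{eq:max} holds, and so does Equation~\ref{eq:reduction}. By Theorem~\ref{thm:nod}, it remains to show that $\Psi(W_n)/a_n\to0$ in probability.

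Let $R(k)$ be the value of $\Psi$ at a vector of $k$ ones, with $R(0)=0$. Set $\gamma=1/p$ in case (i) and $\gamma=1$ in case (ii). Then $R(k)=o(k^\gamma)$. In case (i) this follows from Equation~\ref{eq:weak} and Equation~\ref{eq:reduction} for unit weights, and in case (ii) from $\E\|S_k\|=o(k)$. Given $\eps>0$, choose $C_\eps$ such that $R(k)\le\eps k^\gamma+C_\eps$ for all $k$. We use the layer decomposition that underlies multiplier inequalities \citep[see][]{vw,han}. Writing $|w_j|=\int_0^\infty\I\{|w_j|>t\}\,dt$ and applying the triangle inequality for $\Psi$,
\[
\Psi(W_n)\le\int_0^\infty R(N_{W_n}(t))\,dt\le\eps\int_0^\infty N_{W_n}(t)^\gamma\,dt+C_\eps\max_j|W_{nj}|.
\]
The last term is a.s.\ $o(a_n)$. In case (ii), the integral on the right equals $\sum_j|W_{nj}|$, whose mean is $O(a_n)$. In case (i), Jensen's and Markov's inequalities bound its mean by
\[
\int_0^\infty\big(Cn\min\{1,t^{-\alpha}\}\big)^{1/p}\,dt=O(a_n).
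\]
The implied constants do not depend on $\eps$, so $\Psi(W_n)/a_n\to0$ in probability in both cases.
\end{proof}

\end{document}
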